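# A SHARP INTEGRAL TEST FOR BERGE'S MINIMUM THEOREM WITH RECURSIVE OBJECTIVE FUNCTIONS, WITH APPLICATIONS TO DISCOUNTED MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

The unbounded version of Berge's minimum theorem is extended to objective functions which contain their own optimal value function, so that their continuity is not known in advance. The objective is the sum of a nonnegative $\mathbb K$-inf-compact cost and the integral of the value function with respect to a weakly continuous kernel. Firstly, the finiteness and continuity of the value, together with the upper semicontinuity of the minimizers, are characterized. For continuous costs bounded away from zero and lower semicontinuous restriction sets, these properties follow from one inequality for a continuous majorant of the value and the divergence of an integral. No contraction property is required. Secondly, for discounted Markov decision processes, this integral test is shown to be exact over the classes of models that it defines. Two controlled Lindley's random walks illustrate the results.

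*Keywords:* Berge's minimum theorem, integral test, discounted Markov decision process, unbounded cost, continuous optimal policy

*Classification:* 90C31, 90C40, 93E20

## 1. INTRODUCTION

Let $\gamma$ be a multifunction between Borel spaces $X$ and $A$, and let $G$ be a nonnegative function on its graph. Consider
$$G^*(x)=\inf_{a\in\gamma(x)}G(x,a),\qquad \gamma^*(x)=\{a\in\gamma(x):G(x,a)=G^*(x)\}.\tag{1}$$
The problem is said to have the *Berge property* if $G^*$ is finite and continuous and $\gamma^*$ is upper semicontinuous with nonempty compact values.

Berge [2] proved this property for continuous data and compact sets $\gamma(x)$. Montes-de-Oca and Lemus-Rodríguez [14, Theorem 3.1] proved it when $\gamma$ is continuous and closed-valued and $G$ is a continuous, inf-compact moment function. In the application which motivates their theorem, the objective is recursive:
$$G(x,a)=c(x,a)+\int G^*(y)\,q(\mathrm dy|x,a).\tag{2}$$
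The continuity of $G$ is then a hypothesis on the unknown $G^*$. Accordingly, [14, Theorem 4.1] assumes that the integral in (2) is continuous, and the examples there verify this by means of monotonicity and a noise density.

The first part of this paper gives a Minimum Theorem for the least nonnegative solution of (1)–(2), without assuming that $G$ is continuous. The cost $c$ is $\mathbb K$-inf-compact and the kernel $q$ is weakly continuous. Theorem 3.1 characterizes the Berge property, and Theorem 3.2 gives the following test.

Suppose also that $\gamma$ is lower semicontinuous and that $c$ is continuous and bounded away from zero. Let $W\ge1$ be continuous, and let $M$ be a constant such that $G^*\le MW$ and
$$\int W(y)\,\varphi\Big(\log^+\frac{W(y)}{W(x)}\Big)\,q(\mathrm dy|x,a)\le M\,L(\log W(x))\,c(x,a).\tag{3}$$
Here $\varphi$ and $L\ge1$ are continuous and nondecreasing, and $\varphi$ is concave and unbounded, with $\varphi(0)=0$. Then the Berge property holds provided that
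$$I(\varphi,L):=\int_0^\infty\frac{\varphi'(s)}{L(s)}\,\mathrm ds=+\infty .\tag{4}$$

The case $q=0$ is the ordinary problem (1), which is well understood. Feinberg, Kasyanov and Zadoianchuk [7] and Feinberg, Kasyanov and Voorneveld [5] replaced the moment condition by $\mathbb K$-inf-compactness, and the two main theorems of [14] are corollaries of [5]. Local versions appear in [3]. Discontinuous objectives are treated in [4] through the feasible path transfer semicontinuity of Tian and Zhou [17]. To be applied to (2), these results need some upper semicontinuity of $G$, which is precisely the missing information. Nothing new is claimed here for $q=0$.

For $q\neq0$, the general theory gives only the lower semicontinuity of $G^*$ [6]. Continuity is usually obtained from a contraction property: in a weighted norm [10], locally [13, 16], or through a spectral radius [15]. Such hypotheses restrict the growth of the process under all admissible actions. Inventory models have been treated by means of their special structure [8].

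The closest antecedents of the present approach are Whittle's bridging condition [18] and the theorem of Yu and Bertsekas [19, Theorem 5.1], by which value iteration converges from any function lying between the value and a multiple of it. The test (4) admits majorants whose ratio to the value is unbounded, and it determines how large they may be. The proofs also borrow three classical devices:

- semicontinuous envelopes, as in [1];
- cut-off functions, as in the tests for parabolicity surveyed in [9];
- Doob's $h$-transform, which underlies the counterexamples.

The second part deals with discounted Markov decision processes (MDPs) with continuous $\mathbb K$-inf-compact costs, lower semicontinuous action sets and weakly continuous transition laws. Theorem 4.1 shows that (4) is exact for every pair $(\varphi,L)$ and every discount factor.

Theorem 4.2 concerns the bound $V^*\le M\,m\,L(\log m)$, where $V^*$ is the optimal value function and $m$ is one plus the least one-stage cost. For deterministic transitions, and for finitely supported transitions whose probabilities are bounded below, this bound guarantees the Berge property exactly when $\int^\infty \mathrm ds/L(s)=\infty$. Thus growth of order $m\log m$ is admissible, and growth of order $m(\log m)^{1+\varepsilon}$ is not. For general transitions under which the bound has a finite continuous expectation, only bounded $L$ are admissible.

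Section 2 sets up the problem and Section 3 proves the Minimum Theorem. Section 4 treats discounted MDPs, Section 5 gives two examples, and Section 6 concludes. The computations for the examples are in two appendices.

## 2. PRELIMINARIES

The abbreviations u.s.c. and l.s.c. stand for upper and lower semicontinuous. Let $X$ and $A$ be nonempty Borel spaces, let $\gamma(x)\subset A$ be nonempty for each $x\in X$, and put $\mathbb K=\{(x,a):a\in\gamma(x)\}$.

Two sequential criteria will be used:

- $\gamma$ is l.s.c. if and only if, whenever $x_n\to x$ and $a\in\gamma(x)$, there are $a_n\in\gamma(x_n)$ with $a_n\to a$.
- $\gamma$ is u.s.c. and compact-valued if and only if, whenever $x_n\to x$ and $a_n\in\gamma(x_n)$, a subsequence of $\{a_n\}$ converges to a point of $\gamma(x)$.

Let $c:\mathbb K\to[0,\infty)$, and let $q(\cdot|x,a)$ be a finite Borel measure on $X$ for each $(x,a)\in\mathbb K$. For a Borel function $u\geq 0$, write
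$$qu(x,a)=\int u(y)\,q(\mathrm dy|x,a),\qquad Tu(x)=\inf_{a\in\gamma(x)}[c(x,a)+qu(x,a)].$$

**Assumption 2.1.**

(a) $c$ is $\mathbb K$-*inf-compact* (see [6, 7]). That is, $c$ is l.s.c. on $\mathbb K$, and whenever $x_n\to x$, $a_n\in\gamma(x_n)$ and $\sup_nc(x_n,a_n)<\infty$, a subsequence of $\{a_n\}$ converges to a point of $\gamma(x)$.

(b) $q$ is *weakly continuous*. That is, $qu$ is continuous on $\mathbb K$ for every bounded continuous $u$.

**Remark 2.1.** The moment condition of [14] requires compact sets $\mathbb K_n\uparrow\mathbb K$ with $\inf_{\mathbb K\setminus\mathbb K_n}c\to\infty$. It places every level set of $c$ inside some $\mathbb K_n$. Hence an l.s.c. moment function satisfies (a).

Assumption 2.1 is in force throughout Sections 2 and 3. Define $v_0=0$, $v_{n+1}=Tv_n$, and
$$G^*=\lim_nv_n,\qquad G=c+qG^*,\qquad m=v_1=\inf_{a\in\gamma(\cdot)}c(\cdot,a).$$
The sequence $\{v_n\}$ is nondecreasing, so $m\le G^*$. The sets $\gamma^*(x)$ are defined as in (1). The next lemma is essentially known (see [5, 6]), and its proof is included for completeness.

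**Lemma 2.1.**

(a) The functions $v_n$, $G^*$ and $G$ are l.s.c., and $G^*=TG^*$. If $G^*(x)<\infty$, then $\gamma^*(x)\ne\emptyset$.

(b) If $u\ge0$ is Borel and $Tu\le u$, then $G^*\le u$.

(c) If $G^*$ is finite and continuous, then the Berge property holds.

*Proof.* (a) Let $u\ge0$ be l.s.c. It is an increasing limit of bounded continuous functions, so $qu$ is l.s.c.

Suppose that $x_n\to x$ and $Tu(x_n)\to r<\infty$. Take $a_n\in\gamma(x_n)$ with $(c+qu)(x_n,a_n)\to r$. A subsequence converges to some $a\in\gamma(x)$, and $(c+qu)(x,a)\le r$. Thus $Tu$ is l.s.c. It follows that $v_n$, $G^*$ and $G$ are l.s.c.

Monotonicity gives $G^*\le TG^*$. If $G^*(x)<\infty$, choose $a_n\in\gamma(x)$ with $(c+qv_n)(x,a_n)\le G^*(x)+1/n$, and let $a\in\gamma(x)$ be a subsequential limit. Then $(c+qv_j)(x,a)\le G^*(x)$ for every $j$. By monotone convergence, $G(x,a)\le G^*(x)$.

(b) By induction, $v_n\le u$ for all $n$.

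(c) Let $x_n\to x$ and $a_n\in\gamma^*(x_n)$. Since $c(x_n,a_n)\le G^*(x_n)$, a subsequence of $\{a_n\}$ converges to some $a\in\gamma(x)$. Then $G(x,a)\le\lim_n G^*(x_n)=G^*(x)$, so $a\in\gamma^*(x)$. □

**Lemma 2.2.** Let $W\ge0$ be continuous. Suppose that $(x_n,a_n)\to(x,a)$ in $\mathbb K$ and that $qW(x_n,a_n)\to qW(x,a)<\infty$. Then
$$\lim_{R\to\infty}\ \limsup_{n\to\infty}\ q[(W-R)^+](x_n,a_n)=0.\tag{5}$$

*Proof.* Since $(W-R)^+=W-\min\{W,R\}$, the upper limit equals $q[(W-R)^+](x,a)$. This tends to zero by dominated convergence. □

## 3. THE MINIMUM THEOREM

A *majorant* is a u.s.c. function $W:X\to[0,\infty)$ with $G^*\le W$. Two conditions on a majorant will be considered.

**The Transfer Condition (TC).** Whenever $x_n\to x$, there are, after passing to a subsequence, $a\in\gamma^*(x)$ and $a_n\in\gamma(x_n)$ such that (5) holds,
$$\limsup_nc(x_n,a_n)\le c(x,a),\qquad\text{and}\qquad q(\cdot|x_n,a_n)\to q(\cdot|x,a)\ \text{weakly}.$$

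**The Flux Condition (FC).** There is a Borel function $\Lambda:X\to[0,\infty)$ with the following properties.

(i) For each $r>0$ there is a constant $C_r$ such that $W\le C_rG^*$ on $\{\Lambda<r\}$.

(ii) For all $x\in X$ and $a\in\gamma^*(x)$,
$$\int W(y)\,[\Lambda(y)-\Lambda(x)]^+\,q(\mathrm dy|x,a)\le c(x,a)+qm(x,a).\tag{6}$$

**Remark 3.1.** (a) Suppose that $\gamma$ is l.s.c. and $c$ is continuous. Then the TC holds as soon as (5) holds for all sequences $(x_n,a_n)\to(x,a)$ in $\mathbb K$ with $a\in\gamma^*(x)$.

(b) The TC excludes an escape of cost to infinity in one step. The FC excludes an escape over many steps.

**Lemma 3.1.** Let $W$ be a majorant which satisfies the FC, and let $D$ be a Borel function with $0\le D\le W$. Suppose that for each $x\in X$ there is $a\in\gamma^*(x)$ with $D(x)\le qD(x,a)$. Then $D=0$.

*Proof.* Fix $r>0$, and put $\eta=(r-\Lambda)^+$ and $u=\eta D+m$. By (i),
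$$0\le u\le(rC_r+1)G^*.$$

Fix $x$, and take $a$ as in the statement. For all $y$,
$$\eta(x)\le\eta(y)+[\Lambda(y)-\Lambda(x)]^+.$$
Multiply by $D(y)$ and integrate with respect to $q(\cdot|x,a)$. Since $D\le W$, (6) gives
$$\eta(x)D(x)\le q[\eta D](x,a)+c(x,a)+qm(x,a).$$
Adding $m(x)\le c(x,a)$ yields
$$u(x)\le2c(x,a)+qu(x,a).\tag{7}$$

Choose $N>\max\{2,rC_r+1\}$, and define the nonnegative Borel function
$$U=\frac{NG^*-u}{N-2}.$$
Since $qG^*(x,a)=G^*(x)-c(x,a)$ is finite, so is $qu(x,a)$. By (7),
$$c(x,a)+qU(x,a)=\frac{NG^*(x)-2c(x,a)-qu(x,a)}{N-2}\le U(x).$$
As $x$ is arbitrary, $TU\le U$. Lemma 2.1(b) gives $G^*\le U$, that is, $u\le2G^*$. Therefore
$$(r-\Lambda(x))^+D(x)\le2G^*(x)<\infty$$
for all $x$ and all $r>0$. Letting $r\to\infty$ gives $D(x)=0$. □

**Theorem 3.1.** Under Assumption 2.1, the Berge property holds if and only if some majorant satisfies the TC and the FC.

*Proof.* Let $W$ be such a majorant, and let $\overline G$ be the u.s.c. envelope of $G^*$. Then $G^*\le\overline G\le W$. Hence $D=\overline G-G^*$ is Borel and $0\le D\le W$.

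Fix $x$ and choose $x_n\to x$ with $G^*(x_n)\to\overline G(x)$. Take a subsequence and actions $a$, $a_n$ as in the TC. For every $R>0$,
$$G^*(x_n)\le c(x_n,a_n)+q[\min\{\overline G,R\}](x_n,a_n)+q[(W-R)^+](x_n,a_n).$$
The function $\min\{\overline G,R\}$ is bounded and u.s.c. By weak convergence, the upper limit of the middle term is at most $q\overline G(x,a)$. Letting $n\to\infty$ and then $R\to\infty$ gives
$$\overline G(x)\le c(x,a)+q\overline G(x,a).$$
Subtracting the finite quantity $G^*(x)=c(x,a)+qG^*(x,a)$ gives $D(x)\le qD(x,a)$.

By Lemma 3.1, $D=0$, so $G^*$ is u.s.c. The Berge property now follows from Lemma 2.1(a) and (c).

Conversely, suppose that the Berge property holds. The majorant $W=G^*$ satisfies the FC with $\Lambda=0$. Given $x_n\to x$, choose $a_n\in\gamma^*(x_n)$. Along a subsequence, $a_n\to a\in\gamma^*(x)$.

The functions $c$ and $qG^*$ are l.s.c., and their sum converges along $(x_n,a_n)$ to its finite value at $(x,a)$. Hence each of them converges to its value at $(x,a)$. Assumption 2.1(b) and Lemma 2.2 now give the TC. □

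**Remark 3.2.** Let $q=0$. Then the TC is feasible path transfer semicontinuity at the minimizers. It makes $G^*$ u.s.c., so that $W=G^*$ and $\Lambda=0$ may be used. By Remarks 2.1 and 3.1(a), Theorem 3.1 therefore contains [14, Theorem 3.1], and also [5, Theorem 1.2] for nonnegative objectives on Borel spaces.

The necessity part of Theorem 3.1 shows only that no generality is lost. The sufficiency part is useful because $W$ may be a crude upper bound, as the next theorem shows.

**Definition 3.1.** A *test pair* $(\varphi,L)$ consists of continuous nondecreasing functions $\varphi:[0,\infty)\to[0,\infty)$ and $L:[0,\infty)\to[1,\infty)$, where $\varphi$ is concave and unbounded and $\varphi(0)=0$.

Such a function $\varphi$ is strictly increasing, subadditive and locally absolutely continuous.

**Theorem 3.2.** In addition to Assumption 2.1, suppose that $\gamma$ is l.s.c., $c$ is continuous, and $\inf c>0$. Let $(\varphi,L)$ be a test pair with $I(\varphi,L)=\infty$. Suppose that there are a continuous $W:X\to[1,\infty)$ and a constant $M>0$ such that $G^*\le MW$ and (3) holds for all $(x,a)\in\mathbb K$ with $c(x,a)\le2MW(x)$. Then the majorant $MW$ satisfies the TC and the FC, and the Berge property holds.

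*Proof.* Define
$$\lambda(s)=\frac1{M^2}\int_0^s\frac{\varphi'(z)}{L(z)}\,\mathrm dz,\qquad\Lambda=\lambda(\log W).$$
By (4), $\lambda(s)\to\infty$, so $W$ is bounded on each set $\{\Lambda<r\}$. Since $G^*\ge\inf c>0$, part (i) of the FC holds.

For $s,z\ge0$, the monotonicity of $L$ and the subadditivity of $\varphi$ give
$$\lambda(s+z)-\lambda(s)\le\frac{\varphi(s+z)-\varphi(s)}{M^2L(s)}\le\frac{\varphi(z)}{M^2L(s)}.$$
Take $s=\log W(x)$ and $z=\log^+(W(y)/W(x))$. Then (3) implies that
$$\int MW(y)[\Lambda(y)-\Lambda(x)]^+q(\mathrm dy|x,a)\le c(x,a)\tag{8}$$
whenever $c(x,a)\le2MW(x)$. If $a\in\gamma^*(x)$, then $c(x,a)\le G^*(x)\le MW(x)$, so (8) applies. This proves part (ii).

Now let $(x_n,a_n)\to(x,a)$ in $\mathbb K$ with $a\in\gamma^*(x)$. By the continuity of $c$ and $W$, (8) holds at $(x_n,a_n)$ for all large $n$. Let $B$ be a common upper bound for $c(x_n,a_n)$ and $\Lambda(x_n)$.

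On the set $\{MW>R\}$, the function $\Lambda$ is at least $B_R:=\lambda(\log^+(R/M))$, and $B_R\to\infty$. When $B_R>B$, (8) gives
$$\limsup_nq[(MW-R)^+](x_n,a_n)\le\frac B{B_R-B}.$$
Thus (5) holds for $MW$. The result follows from Remark 3.1(a) and Theorem 3.1. □

**Corollary 3.1.** Under Assumption 2.1, let $W$ be a majorant which satisfies the TC and the FC.

(a) If $\gamma^*(x)=\{f^*(x)\}$ for all $x$, then $f^*$ is continuous.

(b) $G^*$ is the only nonnegative Borel solution of $u=Tu$ which is bounded by a multiple of $W$.

*Proof.* (a) A single-valued u.s.c. multifunction is a continuous function.

(b) Let $u=Tu$ and $0\le u\le kW$, with $k\geq1$. By Lemma 2.1(b), $D=u-G^*\ge0$. Moreover, $D(x)\le qD(x,a)$ for every $a\in\gamma^*(x)$. The majorant $kW$ satisfies the FC with $\Lambda/k$, so Lemma 3.1 gives $D=0$. □

## 4. DISCOUNTED MARKOV DECISION PROCESSES

**Decision Model.** Consider a Markov decision model $(X,A,\{A(x)\},Q,c)$, with transition law $Q$, nonnegative real-valued cost $c$, and $\mathbb K=\{(x,a):a\in A(x)\}$. Policies $\pi$ and their expectation operators $E_x^\pi$ are defined as in [10]. A stationary policy is identified with a measurable selector of $x\mapsto A(x)$.

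**Optimality Criterion.** Fix $\alpha\in(0,1)$. The optimal value function is
$$V^*(x)=\inf_\pi E_x^\pi\sum_{t=0}^\infty\alpha^tc(x_t,a_t).$$

**Assumption 4.1.** The multifunction $x\mapsto A(x)$ is l.s.c., the cost $c$ is continuous and $\mathbb K$-inf-compact, and $Q$ is weakly continuous.

**Lemma 4.1.** ([6, Theorem 2]) Under Assumption 4.1, value iteration started at zero increases to $V^*$. If $V^*$ is finite, there is a stationary optimal policy. In that case, a stationary policy $f$ is optimal if and only if $f(x)$ minimizes $c(x,\cdot)+\alpha QV^*(x,\cdot)$ over $A(x)$ for every $x$.

Section 3 will be applied with $\gamma(x)=A(x)$, $q=\alpha Q$ and the cost $1+c$. Then
$$G^*=V^*+\frac1{1-\alpha},\qquad m(x)=1+\min_{a\in A(x)}c(x,a),$$
and $\gamma^*(x)$ is the set of optimal actions. The function $m$ is continuous, by the case $q=0$.

A selector may be altered at one point without losing measurability. Hence, when $V^*$ is finite, the stationary optimal policy is unique exactly when all the sets $\gamma^*(x)$ are singletons.

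**Definition 4.1.** (a) For a test pair $(\varphi,L)$, the class $\mathcal C(\varphi,L)$ consists of the models satisfying Assumption 4.1 for which there are a continuous $W\ge1$ and a constant $M$ such that, for all $(x,a)\in\mathbb K$,
$$V^*(x)\le MW(x),\tag{9}$$
$$W(x)\le M\,L(\log W(x))\,(1+c(x,a)),\tag{10}$$
$$\int W(y)\,\varphi\Big(\log^+\frac{W(y)}{W(x)}\Big)Q(\mathrm dy|x,a)\le MW(x).\tag{11}$$

(b) For a continuous nondecreasing $L\ge1$, put $W_L=m\,L(\log m)$. The class $\mathcal G(L)$ consists of the models satisfying Assumption 4.1 for which $V^*\le MW_L$ for some constant $M$.

The constant $M$ is not required to be small. Inequality (9) can be checked by estimating the cost of a single policy.

The following family of models will show that the results cannot be improved.

**Example 4.1.** The data are:

- numbers $w_n$ with $w_0=1$ and $w_{n+1}\ge w_n/\alpha$;
- numbers $\beta_n>0$ with $w_n\beta_n\to\infty$;
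- finitely supported probabilities $p(n,\cdot)$ on $\{n+1,n+2,\dots\}$, for $n\geq 0$.

Let $\{N_t\}$ be the Markov chain with transition matrix $p$. It is required that
$$S(n):=E\Big[\sum_{t\ge0}\beta_{N_t}\,\Big|\,N_0=n\Big]\quad\text{be bounded in }n.\tag{12}$$
Put $P(n,j)=p(n,j)w_n/(\alpha w_j)$. Then $\sum_jP(n,j)\le1$.

Let $\Theta=\{0,1,\frac12,\frac13,\dots\}\subset\mathbb R$ and $X=(\Theta\times\{0,1,\dots\})\cup\{\partial\}$, where $\partial$ is an isolated, absorbing, cost-free state. Action $0$ is admissible everywhere, and action $1$ is admissible only at the states $(\theta,0)$. The costs and transitions are as follows.

| State and action | Cost | State reached with probability $P(n,j)$ |
|---|---|---|
| $(\theta,n)$ with $n\theta<1$, action $0$ | $w_n\beta_n$ | $(\theta,j)$ |
| $(\theta,n)$ with $n\theta\ge1$, action $0$ | $w_n(\beta_n+1)$ | $(0,j)$ |
| $(\theta,n)$ with $n=0$, action $1$ | $\beta_0+\frac12$ | $(0,j)$ |

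Any remaining probability goes to $\partial$.

**Lemma 4.2.** Example 4.1 satisfies Assumption 4.1. Its action sets are finite and depend continuously on the state, $c$ is a moment function, and $Qu$ is finite and continuous for every real-valued continuous $u$. Moreover,
$$V^*(\theta,n)\le(1+\sup S)\,w_n .$$
The stationary optimal policy $f^*$ is unique, and both $V^*$ and $f^*$ are discontinuous at $(0,0)$.

**Lemma 4.3.** The data of Example 4.1 can be chosen so that:

(a) the model belongs to $\mathcal C(\varphi,L)$, if $I(\varphi,L)<\infty$;

(b) the model belongs to $\mathcal G(L)$, if $L$ is unbounded;

(c) the model is deterministic and belongs to $\mathcal G(L)$, if $\int_0^\infty\mathrm ds/L(s)<\infty$.

Both lemmas are proved in Appendix A.

**Theorem 4.1.** For every $\alpha\in(0,1)$ and every test pair $(\varphi,L)$, the following statements are equivalent.

(a) $I(\varphi,L)=\infty$.

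(b) Every model in $\mathcal C(\varphi,L)$ has the Berge property.

(c) Whenever a model in $\mathcal C(\varphi,L)$ has a unique stationary optimal policy, this policy is continuous.

*Proof.* Inequalities (10) and (11) imply (3) for the cost $1+c$, with the constant $M^2$. Inequality (9) gives $G^*\le(M+(1-\alpha)^{-1})W$. Theorem 3.2, applied with the larger of these two constants, shows that (a) implies (b).

A single-valued u.s.c. multifunction is continuous, so (b) implies (c). If (a) fails, Lemmas 4.2 and 4.3(a) show that (c) fails. □

**Remark 4.1.** For $\varphi(s)=s^\kappa$ with $0<\kappa\le1$, and $L(s)=(1+s)^\nu$ with $\nu\geq0$, the three statements hold exactly when $\nu\le\kappa$. Thus heavier upward jumps must be compensated by a closer agreement between the majorant and the cost.

Call $Q$ *uniformly atomic* if, for some $\delta>0$, every $Q(\cdot|x,a)$ is a finite sum of point masses, each of size at least $\delta$. This includes deterministic systems and systems driven by an i.i.d. noise with finitely many values. For such laws, no hypothesis on the size of the jumps is needed.

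**Theorem 4.2.** Let $\alpha\in(0,1)$, and let $L\ge1$ be continuous and nondecreasing.

(a) All the models in $\mathcal G(L)$ for which $QW_L$ is finite and continuous have the Berge property if and only if $L$ is bounded.

(b) All the models in $\mathcal G(L)$ with a uniformly atomic transition law have the Berge property if and only if $\int_0^\infty\mathrm ds/L(s)=\infty$. The same equivalence holds for the deterministic models in $\mathcal G(L)$.

*Proof.* Necessity follows from Lemmas 4.2 and 4.3(b), (c). For sufficiency, put $M_1=M+(1-\alpha)^{-1}$ and $W=M_1W_L$. This is a continuous majorant.

(a) Here $W\le M_1(\sup L)\,m\le M_1(\sup L)\,G^*$, so the FC holds with $\Lambda=0$. The TC follows from Lemma 2.2 and Remark 3.1(a).

(b) Put $b=\log(1/(\alpha\delta))>0$ and
$$\Lambda(x)=\frac1{bM_1}\int_0^{\log G^*(x)}\frac{\mathrm ds}{L(s+b)}.$$
On $\{\Lambda<r\}$ the function $G^*$ is bounded, and hence so are $m$ and $W$. Since $G^*\ge1$, part (i) of the FC holds.

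Let $a\in\gamma^*(x)$, and let $y$ be an atom of $Q(\cdot|x,a)$. The equation $G^*(x)=G(x,a)$ gives $\alpha\delta G^*(y)\le G^*(x)$.

If $G^*(y)>G^*(x)$, the interval $[\log G^*(x),\log G^*(y)]$ therefore has length at most $b$. On this interval, $s+b\ge\log G^*(y)\ge\log m(y)$. Consequently, in all cases,
$$W(y)[\Lambda(y)-\Lambda(x)]^+\le\frac{W(y)}{M_1L(\log m(y))}=m(y).$$
Integration with respect to $q(\cdot|x,a)$ gives (6).

Finally, let $(x_n,a_n)\to(x,a)$ in $\mathbb K$, and take $R$ larger than the values of $W$ at the atoms of $Q(\cdot|x,a)$. The closed set $\{W\ge R\}$ is null for $Q(\cdot|x,a)$. For large $n$ its $Q(\cdot|x_n,a_n)$-measure is less than $\delta$, and hence is zero. This gives (5), and therefore the TC.

In both cases, Theorem 3.1 completes the proof. □

**Remark 4.2.** The strong continuity of $Q$, assumed in [14], is not used here. Under strong continuity, a majorant which satisfies (5) along all convergent sequences already makes $QV^*$ continuous, by truncation. The integral tests matter when strong continuity fails. This is typical of deterministic systems and of models in which a parameter is included as a constant coordinate of the state.

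## 5. EXAMPLES ON THE CONTROLLED LINDLEY'S RANDOM WALK

Both examples are controlled variants of Lindley's model [12], with $X=[0,\infty)$. Neither assumes a noise density or convexity of the cost. The proofs are in Appendix B.

**Example 5.1.** Let
$$x_{t+1}=[x_t+g(x_t,a_t)-\xi_t]^+,$$
where $g$ is continuous on $\mathbb K$ and the $\xi_t$ are i.i.d. and nonnegative. Let $x\mapsto A(x)$ be l.s.c., and let $c\geq0$ be continuous and $\mathbb K$-inf-compact.

Suppose that there are a nondecreasing Borel function $w\ge1$ and constants $M$, $d\ge0$ and $\kappa<1/\alpha$ such that:

- $w(x+d)\le\kappa w(x)$ for all $x$;
- $w(x)\le M(1+c(x,a))$ on $\mathbb K$;
- each state $x$ has an action $a_x$ with $g(x,a_x)\le d$ and $c(x,a_x)\le Mw(x)$.

**Lemma 5.1.** Example 5.1 has the Berge property. It includes Examples 5.1 and 5.2 of [14], now with an arbitrary law for the nonnegative noise.

In the second example, the uncontrolled growth exactly offsets the discount.

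**Example 5.2.** Let
$$x_{t+1}=[Z_t(1-a_t)x_t-\xi_t]^+,$$
where the pairs $(Z_t,\xi_t)$ are i.i.d. with nonnegative coordinates, and
$$\alpha E[Z]=1,\qquad E[Z(\log^+Z)^2]<\infty .$$
Put $\mu=\alpha E[Z\log^+Z]$ and fix $\kappa>\mu$. Take $A(x)=[0,h(x)]$, where $h$ is continuous and
$$\min\{1,\kappa/\log(e+x)\}\le h(x)\le1 .$$
The cost is any continuous function with $c_1x\le c(x,a)\le c_2(1+x)$, where $c_1,c_2>0$.

**Lemma 5.2.** Example 5.2 belongs to $\mathcal C(\varphi,L)$ with $\varphi(s)=s$ and $L(s)=1+s$. Hence it has the Berge property.

If $\xi_t=0$, the policy $a_t\equiv0$ has infinite cost from every $x>0$. If, in addition, $h(x)\to0$ as $x\to\infty$, then $V^*(x)/m(x)\to\infty$.

Thus, when $\xi_t=0$, there is no finite weight $w$ with $c\le w$ and $\alpha Qw\le\beta w$ on $\mathbb K$ for some $\beta<1$, since such a weight would give every policy a finite cost. When also $h(x)\to0$, no bounded $L$ can be used.

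## 6. CONCLUSIONS

For a recursive objective, the continuity hypothesis of the unbounded Minimum Theorem can be replaced by growth estimates. Under Assumption 4.1, the integral (4) decides exactly whether the estimates (9)–(11) guarantee the Berge property. The tests are exact for classes of models: an individual model may have the property even though a particular majorant fails them. The nonnegativity of the costs is used through Lemma 2.1, and costs which are unbounded in both directions, as in [11], are not covered.

## APPENDIX A: PROOFS RELATED TO EXAMPLE 4.1

*Proof of Lemma 4.2.* The action sets are locally constant. The only nonisolated states are the points $(0,n)$, and $n\theta<1$ holds near each of them. Hence $c$ is continuous. For continuous $u$, the function $Qu$ is locally a finite sum of continuous functions.

Let $\mathbb K_N$ consist of the pairs whose state is $\partial$ or $(\theta,n)$ with $n\le N$. These sets are compact and increase to $\mathbb K$. Outside $\mathbb K_N$, the cost is at least $\inf_{n>N}w_n\beta_n$, which tends to infinity. So $c$ is a moment function, and Assumption 4.1 holds by Remark 2.1.

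For any levels $n=n_0<n_1<\dots<n_t$,
$$\alpha^t\prod_{i<t}P(n_i,n_{i+1})=\frac{w_n}{w_{n_t}}\prod_{i<t}p(n_i,n_{i+1}).$$
Therefore, the policy which always uses action $0$ costs $w_nS(n)$ from $(0,n)$.

From $(\theta,n)$ with $\theta>0$, the same policy costs $w_n(S(n)+1)$. Indeed, $\{N_t\}$ is strictly increasing, so each of its paths incurs the surcharge exactly once, at the first time that $N_t\theta\ge1$. This proves the bound on $V^*$.

Level $0$ is never revisited, and using action $1$ there gives the total cost $S(0)+\frac12$. Hence
$$V^*(0,0)=S(0),\qquad f^*(0,0)=0,$$
while for $\theta>0$,
$$V^*(\theta,0)=S(0)+\tfrac12,\qquad f^*(\theta,0)=1 .$$
In each case the optimal action is unique. □

*Proof of Lemma 4.3.* Put $b=\log(1/\alpha)$.

(a) Let $F(n)=1+\varphi(bn)$ and $J(n)=\min\{j:F(j)\ge2F(n)\}$. Then $J(n)>n$. Take
$$w_n=e^{bn},\qquad\beta_n=e^{-bn/2}+\frac1{L(bn)},\qquad p(n,\cdot)=\Big(1-\frac1{F(n)}\Big)\delta_{n+1}+\frac1{F(n)}\delta_{J(n)},$$
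where $\delta_j$ denotes the unit mass at $j$. Clearly $w_n\beta_n\to\infty$.

To prove (12), consider the blocks $B_i=\{n:2^i\le F(n)<2^{i+1}\}$, $i\ge0$. At each visit to $B_i$, the chain leaves $B_i$ forever with conditional probability at least $2^{-i-1}$. The expected number of visits to $B_i$ is therefore at most $2^{i+1}$.

Let $s_i=\varphi^{-1}(2^i-1)$. Then $bn\ge s_i$ for $n\in B_i$. Also, for $i\ge1$,
$$\frac{2^{i-1}}{L(s_i)}=\frac{\varphi(s_i)-\varphi(s_{i-1})}{L(s_i)}\le\int_{s_{i-1}}^{s_i}\frac{\varphi'(s)}{L(s)}\,\mathrm ds .$$
Since the chain visits each level at most once,
$$S(n)\le\sum_{j\ge0}e^{-bj/2}+\sum_{i\ge0}\frac{2^{i+1}}{L(s_i)}\le\frac1{1-e^{-b/2}}+2+4I(\varphi,L)<\infty .$$

Take $W(\theta,n)=w_n$ and $W(\partial)=1$. Lemma 4.2 gives (9). Inequality (10) holds because $c\ge w_n\beta_n\ge w_n/L(bn)$ at level $n$.

By subadditivity and the minimality of $J(n)$,
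$$F(J(n))\le F(J(n)-1)+\varphi(b)\le2F(n)+\varphi(b).$$
Transitions to $\partial$ contribute nothing to (11). Thus its left-hand side at level $n$ equals
$$\frac{w_n}\alpha\sum_jp(n,j)\,\varphi(b(j-n))\le\frac{w_n}\alpha\Big(\varphi(b)+\frac{F(J(n))}{F(n)}\Big)\le\frac{2+2\varphi(b)}\alpha\,w_n .$$
At $\partial$, all three inequalities are trivial.

(b) Take $p(n,\cdot)=\delta_{n+1}$ and $\beta_n=2^{-n}$, so that (12) holds. For $n\ge1$, choose $w_n\ge\max\{w_{n-1}/\alpha,4^n\}$ so large that $L(\log(2^{-n}w_n))\ge2^n$. Then $w_n\beta_n\to\infty$.

Since $m(\theta,n)\ge2^{-n}w_n$, it follows that $W_L(\theta,n)\ge w_n$. By Lemma 4.2, the model belongs to $\mathcal G(L)$.

(c) Take $p(n,\cdot)=\delta_{n+1}$, $w_n=e^{bn}$ and
$$\beta_n=e^{-bn/2}+\frac1{L(bn/2)}.$$
Then $P(n,n+1)=1$, so the model is deterministic. The series $\sum_n\beta_n$ converges by comparison with the integral, which gives (12).

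Finally, $m(\theta,n)\ge w_n\beta_n\ge e^{bn/2}$. Hence $w_n\beta_n\to\infty$ and
$$W_L(\theta,n)\ge w_n\beta_nL(bn/2)\ge w_n .$$
Lemma 4.2 again shows that the model belongs to $\mathcal G(L)$. □

## APPENDIX B: PROOFS RELATED TO EXAMPLES 5.1 AND 5.2

In both examples, $Q$ is weakly continuous by bounded convergence, and Assumption 4.1 holds. In this appendix, $T$ and $v_n$ refer to the original cost $c$ and to $q=\alpha Q$. By Lemmas 2.1(b) and 4.1, $V^*\le u$ for every nonnegative Borel $u$ with $Tu\le u$.

*Proof of Lemma 5.1.* Let $u=Mw/(1-\alpha\kappa)$. Under the action $a_x$, the next state is at most $x+d$. Hence
$$Tu\le Mw+\alpha\kappa u=u.$$
Since $w\le Mm$, it follows that $V^*\le M^2m/(1-\alpha\kappa)$.

Along a convergent sequence in $\mathbb K$, all the possible next states lie in one bounded interval. Therefore $Qm$ is finite and continuous, and Theorem 4.2(a) applies with $L=1$.

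In [14, Example 5.1], $g(x,a)=a$, $A(x)=[0,\infty)$ and $c(x,a)=x+(a-1)^2$. Take $w(x)=1+x$, $a_x=0$, $d=0$ and $\kappa=M=1$.

In [14, Example 5.2], $g=g(a)$ is positive and decreasing, $A(x)=[x,\infty)$ and $c(x,a)=x^2+a^2$. Take $a_x=x$, $d=g(0)$, $w(x)=(x+R)^2$ and $M=2R^2$. Here $R\ge1$ is chosen so large that $\kappa=(1+d/R)^2<1/\alpha$. □

*Proof of Lemma 5.2.* Put $U(x)=x\log(e+x)$ and $W=1+U$. The next state $y$ is at most $Z(1-a)x$, so
$$U(y)\le Z(1-a)\,x\,[\log(e+x)+\log^+Z].\tag{13}$$
Consequently,
$$\alpha QU(x,a)\le(1-a)(U(x)+\mu x).$$

Choose $a=\min\{1,\kappa/\log(e+x)\}$ and put $\varepsilon=\min\{1,\kappa-\mu\}$. If $a<1$, the right-hand side is at most $U(x)-(\kappa-\mu)x$. If $a=1$, it equals $0\le U(x)-x$. In both cases, $\alpha QU(x,a)\le U(x)-\varepsilon x$.

The function $u=c_2U/\varepsilon+c_2/(1-\alpha)$ therefore satisfies $Tu\le u$. This proves (9).

Since $W(x)\ge1+x$, it follows that $\log(e+x)\le1+\log W(x)$. Hence
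$$W(x)\le(1+x)(1+\log W(x)),$$
which gives (10).

Let $\bar Z=\max\{Z,1\}$. By (13), $W(y)/W(x)\le\bar Z(1+\log\bar Z)\le\bar Z^2$. The left-hand side of (11) is thus at most
$$2E[\bar Z(1+\log\bar Z)\log\bar Z]\,W(x),$$
and this expectation is finite. Since $\int_0^\infty\mathrm ds/(1+s)=\infty$, Theorem 4.1 gives the Berge property.

Now let $\xi_t=0$. Under the policy $a_t\equiv0$, $\alpha^tE[x_t]=x$ for every $t$, so the total cost is infinite when $x>0$.

Suppose also that $h(x)\to0$. It is claimed that
$$\liminf_{x\to\infty}\frac{v_n(x)}x\ge nc_1\qquad\text{for all }n.$$
This is clear for $n=0$. Assume it for $n$, and let $x_k\to\infty$ and $a_k\in A(x_k)$. Then $a_k\to0$, and Fatou's lemma gives
$$\liminf_k\frac{c(x_k,a_k)+\alpha E[v_n(Z(1-a_k)x_k)]}{x_k}\ge c_1+\alpha E[Z]\,nc_1=(n+1)c_1 .$$
This proves the claim. Hence $V^*(x)/x\to\infty$, whereas $m(x)\le1+c_2(1+x)$. □

## REFERENCES

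[1] G. Barles and B. Perthame: Discontinuous solutions of deterministic optimal stopping time problems. RAIRO Modél. Math. Anal. Numér. *21* (1987), 557–579.

[2] C. Berge: Topological Spaces. Oliver and Boyd, Edinburgh and London 1963.

[3] E. A. Feinberg and P. O. Kasyanov: Continuity of minima: local results. Set-Valued Var. Anal. *23* (2015), 485–499.

[4] E. A. Feinberg, P. O. Kasyanov, and D. N. Kraemer: Continuity of parametric optima for possibly discontinuous functions and noncompact decision sets. Preprint, 2021.

[5] E. A. Feinberg, P. O. Kasyanov, and M. Voorneveld: Berge's maximum theorem for noncompact image sets. J. Math. Anal. Appl. *413* (2014), 1040–1046.

[6] E. A. Feinberg, P. O. Kasyanov, and N. V. Zadoianchuk: Average cost Markov decision processes with weakly continuous transition probabilities. Math. Oper. Res. *37* (2012), 591–607.

[7] E. A. Feinberg, P. O. Kasyanov, and N. V. Zadoianchuk: Berge's theorem for noncompact image sets. J. Math. Anal. Appl. *397* (2013), 255–259.

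[8] E. A. Feinberg and D. N. Kraemer: Continuity of discounted values and the structure of optimal policies for periodic-review inventory systems with setup costs. Naval Res. Logist. *70* (2023).

[9] A. Grigor'yan: Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds. Bull. Amer. Math. Soc. *36* (1999), 135–249.

[10] O. Hernández-Lerma and J. B. Lasserre: Further Topics on Discrete-Time Markov Control Processes. Springer-Verlag, New York 1999.

[11] A. Jaśkiewicz and A. S. Nowak: Discounted dynamic programming with unbounded returns: application to economic models. J. Math. Anal. Appl. *378* (2011), 450–462.

[12] D. V. Lindley: The theory of queues with a single server. Proc. Cambridge Philos. Soc. *48* (1952), 277–289.

[13] J. Matkowski and A. S. Nowak: On discounted dynamic programming with unbounded returns. Econom. Theory *46* (2011), 455–474.

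[14] R. Montes-de-Oca and E. Lemus-Rodríguez: An unbounded Berge's minimum theorem with applications to discounted Markov decision processes. Kybernetika *48* (2012), 268–286.

[15] C. Peng, J. Stachurski, and C.-H. Yeh: A general theory of dynamic programming under long run discount conditions. arXiv:2612.38181, 2026.

[16] J. P. Rincón-Zapatero: Existence and uniqueness of solutions to the stochastic Bellman equation with unbounded shock. arXiv:1907.07343, 2019.

[17] G. Tian and J. Zhou: The maximum theorem and the existence of Nash equilibrium of (generalized) games without lower semicontinuities. J. Math. Anal. Appl. *166* (1992), 351–364.

[18] P. Whittle: A simple condition for regularity in negative programming. J. Appl. Probab. *16* (1979), 305–318.

[19] H. Yu and D. P. Bertsekas: A mixed value and policy iteration method for stochastic control with universally measurable policies. Math. Oper. Res. *40* (2015), 926–968.
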